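# A Short Proof of Exact Penalty in D.C. Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Thi Hoai An, Pham Dinh Tao and Le Dung Muu established exact penalty and stability of the Lagrangian duality for a feasible program with a finite concave objective and a finite, non-negative concave constraint function on a bounded polyhedral convex set. We prove their theorem in full by one chain of three equivalences. The chain shows that the supremum defining the penalty threshold can be restricted to the vertices. Their estimate of the threshold and their description of the dual solutions are read off from it. The only result quoted is that a polytope is the convex hull of its finitely many vertices.

## 1. Introduction

Let $f$ and $g$ be finite concave functions on a non-empty bounded polyhedral convex set $K\subset\mathbb{R}^n$. Consider the program

$$\alpha=\inf\{f(x): x\in K,\ g(x)\le 0\} \tag{P}$$

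and, for $t\ge 0$ and $g^+=\max(0,g)$, its penalized form

$$\inf\{f(x)+tg^+(x): x\in K\}. \tag{$\mathrm{P}_t^+$}$$

Suppose that (P) is feasible and that $g\ge 0$ on $K$. Le Thi Hoai An, Pham Dinh Tao and Le Dung Muu showed that the two problems have the same solutions once $t$ exceeds a finite threshold $t_0$. Their main result [3, Theorem 2] bounds $t_0$ and identifies $[t_0,+\infty[$ as the solution set of the Lagrangian dual.

Concave penalties for zero-one programs go back to Raghavachari [7], and exact penalties for linear complementarity constraints appear in [5]. Further results on concave programs and error bounds are given in [4]. For the least penalty parameter in general programs, see [2, 6].

The proof in [3] rests on a preliminary theorem about general penalties. It treats separately the case where all vertices are feasible. In the other case it takes a vertex minimizing the penalized function, shows by contradiction that this vertex is feasible for large $t$, and returns to $t_0$ through the preliminary theorem.

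The contribution of this note is a proof without these steps. We compute $t_0$ from its definition, using the fact that the inequality $f+tg\ge\alpha$ can be tested at the vertices. The ingredients are classical. The closest earlier argument is the proof of another result of the same paper, [3, Proposition 2], which is discussed in Remark 1.

Section 2 contains the assumptions and recalls some programs that satisfy them. Section 3 proves the theorem and then compares the solution sets.

## 2. Non-Convex Programs with a Non-Negative Concave Constraint

The assumptions are those of [3, Theorem 2]:

**(H)** *$K\subset\mathbb{R}^n$ is a non-empty bounded polyhedral convex set, $f$ and $g$ are finite and concave on $K$, $g\ge0$ on $K$, and* (P) *has a feasible point.*

Continuity of $f$ and $g$ is not assumed. Under (H), the feasible points are the zeros of $g$ in $K$.

### 2.1. Concave Functions Over a Polytope

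The vertex set $V(K)$ is finite and its convex hull is $K$ [8, Corollaries 18.5.1 and 19.1.1]. Hence, for $h$ concave on $K$ and $c\in\mathbb{R}$,

$$h\ge c \text{ on } K \iff h\ge c \text{ on } V(K), \tag{1}$$

because the set $\{x\in K: h(x)\ge c\}$ is convex. In particular, $h$ attains its minimum over $K$ at a vertex.

### 2.2. Zero-One and Complementarity Constraints

The following examples come from [3, Sec. 2] and are not used in the proofs. Let $I\subset\{1,\dots,n\}$.

- If $0\le x_i\le1$ on $K$ for $i\in I$, then $g(x)=\sum_{i\in I}x_i(1-x_i)$ vanishes exactly when $x_i\in\{0,1\}$ for all $i\in I$.
- If $K=\{x\ge0: Ax\le b\}$ with $A$ square, then $g(x)=\sum_{i\in I}\min\{x_i,(b-Ax)_i\}$ vanishes exactly when $x_i(b-Ax)_i=0$ for all $i\in I$.

Both functions are concave and non-negative on $K$. Bi-level linear programs and convex maximization over a Pareto set are also treated there.

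## 3. Exact Penalty and Lagrangian Duality for Problem (P)

For $t\ge0$, the Lagrangian problem is

$$\alpha(t)=\inf\{f(x)+tg(x):x\in K\}, \tag{$\mathrm{P}_t$}$$

and the dual of (P) is

$$\beta=\sup\{\alpha(t):t\ge0\}. \tag{D}$$

Write $\mathcal P$, $\mathcal P_t$ and $\mathcal D$ for the solution sets of (P), $(\mathrm P_t)$ and (D). Under (H), $\alpha(0)$ is finite by (1), and every feasible $x^0$ satisfies

$$\alpha(0)\le\alpha\le f(x^0). \tag{2}$$

So $\alpha$ is finite too. The threshold of [3] is

$$t_0=\sup\left\{\frac{\alpha-f(x)}{g(x)}: x\in K,\ f(x)<\alpha\right\}\in[0,+\infty]. \tag{3}$$

A point of $K$ with $f(x)<\alpha$ is infeasible, so the denominators are positive. An empty supremum or maximum is taken to be $0$. This agrees with [3], where $t_0=0$ when $\alpha(0)=\alpha$.

The following statement is [3, Theorem 2], with formula (4) added.

**Theorem 1.** *Assume* (H). *Then $(\mathrm P_t)$ and $(\mathrm P_t^+)$ coincide for every $t\ge0$, and*

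$$t_0=\max\left\{\frac{\alpha-f(v)}{g(v)}: v\in V(K),\ f(v)<\alpha\right\}<+\infty. \tag{4}$$

*Moreover:*

(i) *If every vertex of $K$ is feasible, then $t_0=0$.*

(ii) *Otherwise, with $S=\min\{g(v): v\in V(K),\ g(v)>0\}$,*

$$t_0\le\frac{f(x^0)-\alpha(0)}{S}\quad\textit{for every feasible } x^0.$$

(iii) *$\beta=\alpha$ and $\mathcal D=[t_0,+\infty[$.*

*Proof.* The two problems coincide since $g^+=g$. Let $\tau$ be the maximum in (4), and let $t\ge0$. The inequality $f(x)+tg(x)\ge\alpha$ is automatic where $f(x)\ge\alpha$, and elsewhere it reads $t\ge(\alpha-f(x))/g(x)$. Therefore

$$t\ge t_0\iff f+tg\ge\alpha\text{ on }K\iff f+tg\ge\alpha\text{ on }V(K)\iff t\ge\tau, \tag{5}$$

where the middle step is (1) for the concave function $f+tg$. Thus $t_0=\tau$.

(i) Only infeasible vertices occur in (4), and here there are none.

(ii) Each denominator in (4) is at least $S$. By (2), each numerator is at most the non-negative number $f(x^0)-\alpha(0)$.

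(iii) Since $f+tg=f$ on the feasible set, $\alpha(t)\le\alpha$. By (5), equality holds exactly when $t\ge t_0$. ∎

*Remark 1.* (i) The quotient (3) and its relation to the equality $\alpha(t)=\alpha$ are due to [3, Theorem 1]. That relation is the first equivalence in (5), which was proved above and not quoted. Replacing a bound on a ratio by a parametric inequality is also the standard device of fractional programming [1].

(ii) After proving their main theorem, the authors of [3] show in their Proposition 2 that (P) has an optimal vertex. In the course of that proof they split $V(K)$ into feasible and infeasible vertices, and find that $\alpha(t)=\alpha$ whenever $t\ge0$ exceeds all quotients at infeasible vertices. Formula (4) is not stated there, but it can be deduced from that computation and their Theorem 1. What is claimed here is the simplification: written as the equivalence (5), the vertex test proves the whole main theorem, with no preliminary penalty theorem and no analysis of minimizers of $(\mathrm P_t)$.

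For completeness, we also derive the statements about solution sets, which [3] obtains from its Theorem 1 and Proposition 2.

**Proposition 1.** *Assume* (H). *Then $\mathcal P_t=\mathcal P$ for every $t>t_0$, and $\mathcal P$ contains a vertex of $K$. If $t_0>0$, then $\mathcal P_{t_0}\ne\mathcal P$.*

*Proof.* Let $t>t_0$. Since $\alpha(t)=\alpha$, the set $\mathcal P_t$ consists of the zeros in $K$ of

$$f+tg-\alpha=(f+t_0g-\alpha)+(t-t_0)g.$$

Both terms on the right are non-negative, the first by (5). They vanish together exactly when $g=0$ and $f=\alpha$, that is, on $\mathcal P$. By (1), $\mathcal P_t$ contains a vertex.

If $t_0>0$, a vertex $v$ attaining the maximum in (4) is infeasible and satisfies $f(v)+t_0g(v)=\alpha=\alpha(t_0)$. Hence $v\in\mathcal P_{t_0}\setminus\mathcal P$. ∎

*Remark 2.* (i) Under (H) and for $t>t_0$, problem (P) therefore has the same value and the same solutions as the minimization of the concave function $f+tg$ over $K$. This is the d.c. (difference of convex functions) reformulation of [3].

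(ii) The bound in Theorem 1(ii) can be attained. For $K=[0,1]$, $f(x)=-x$ and $g(x)=x$, both sides equal $1$.

(iii) The polytope cannot be replaced by an arbitrary compact convex set. On the closed unit disc, take $f(x)=x_1$ and $g(x)=1-x_2$. Then $\alpha=0$, whereas $\alpha(t)=t-\sqrt{1+t^2}<0$ for every $t\ge0$.
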